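\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\pr{{\rm Pr}}
\def\E{{\rm E}}
\def\var{{\rm var}}
\def\dd{{\rm d}}
\def\calS{{\mathcal S}}
\def\bC{\overline C}
\def\bF{\overline F}
\def\bPhi{\overline\Phi}
\def\bZ{\boldsymbol Z}
\def\bU{\boldsymbol U}

\begin{document}

\begin{center}
{\Large\bf Joint Tails of Gaussian Scale Mixtures, Uniformly in the Dimension and Across the Dependence Classes}

\vskip 4mm
Claude. Autonomous unpublished manuscript
\vskip 6mm
{\large\bf Abstract}
\end{center}

Huser, Opitz and Thibaud showed that a Gaussian scale mixture whose scale has a Weibull-type tail with index $\beta$ is asymptotically independent, and they found its joint tail at two sites. We extend both conclusions to site configurations that may vary with the threshold. For any number of sites, any correlations and any high thresholds, the joint tail lies asymptotically between $(1+\beta)^{-1/2}$ and $1$ times the lower envelope of a family of asymptotically dependent joint tails. Both constants are optimal. For Weibull scales and unbounded generalized Pareto scales, such bounds hold at all thresholds above the median. If the correlation structure has rank $d$ and $x$ is the return period, the ratio equals $(1+\beta/2)^{-1/2}+O(d/\log x)+o(1)$, and the order $d/\log x$ cannot be improved. This yields one explicit formula whose error is uniform through the transition from asymptotic independence to asymptotic dependence. Finally, if correlations are at most $\rho$, asymptotic independence is guaranteed for up to about $x^{(1-\rho)\beta/(\beta+2)}$ sites and no more.

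\vskip 4mm
\noindent{\bf Keywords:} asymptotic dependence and independence; extremal-$t$ model; high dimension; log-concavity; penultimate approximation; random scale.

\section{Introduction}

\subsection{Motivation}

Multiplying a standard Gaussian process $W(s)$ by an independent variable $R>0$ gives a model for spatial extremes whose dependence class is set by the tail $\bF(r)=\pr(R>r)$. The main theorem of \citet[Theorem~2]{HOT} assumes the Weibull-type tail
\begin{equation}\label{eq:weib}
\bF(r)\sim F_0(r):=\alpha r^\gamma\exp(-\delta r^\beta),\qquad r\to\infty,
\end{equation}
with $\alpha,\beta,\delta>0$ and $\gamma\in\mathbb R$. It states that two sites with Gaussian correlation $\rho\in(-1,1)$ are asymptotically independent, and that both exceed their $(1-1/x)$-quantile with probability asymptotic to
\begin{equation}\label{eq:HOT}
K(\log x)^{(1-1/\eta)\gamma/\beta-1/2}\,x^{-1/\eta},\qquad \eta=\{(1+\rho)/2\}^{\beta/(\beta+2)}.
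\end{equation}
Their Theorem~3 gives asymptotic dependence when $\bF$ is regularly varying, and their Model~2 passes from the first class to the second as $\beta\downarrow0$.

Several generalizations of \eqref{eq:HOT} are available. \citet{Ha07,Ha10} treats elliptical vectors of any fixed dimension with radius in the Gumbel domain of attraction; see also \citet{WL}. \citet{Ha13} lets the correlation tend to one at the H\"usler--Reiss rate. \citet{No} obtains $\eta$ from limit sets, and \citet{EOW} compute bivariate tail coefficients for many random scale constructions. \citet{DGO} give a recent account of Gaussian mixture models for spatial extremes. For unscaled Gaussian processes on a fixed compact set, joint exceedances are studied by \citet{HN} and \citet{DHN}.

These joint tail formulas fix the dimension and the scale distribution before the threshold grows. Both restrictions matter. The natural large parameter is $\log x$, which in spatial data is often smaller than the number of sites. Moreover, \eqref{eq:HOT} is not uniform as $\beta\downarrow0$, so it does not describe the transition that Model~2 was built for.

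In this paper we remove both restrictions. We compare the joint tail with the lower envelope of the joint tails generated by Pareto scales. Our main results, Theorems~\ref{th:finite} and~\ref{th:main}, show that the two agree within the optimal factor $(1+\beta)^{1/2}$ for every configuration of sites, and identify the exact factor when the rank is $o(\log x)$. Corollary~\ref{cor:explicit} turns this into an explicit formula, which contains \eqref{eq:HOT} and holds uniformly down to $\beta=0$ in Model~2. Theorem~\ref{th:many} finds how many sites can be asymptotically independent at once. We are not aware of earlier results with this uniformity. The use of a tail index that moves with the threshold goes back to the penultimate approximations of \citet{FT}. Our comparison with exponential tails uses the sign-change method of reliability theory \citep[see][]{KPB}.

Notation is fixed in \S\ref{sec:notation} and the envelope is defined in \S\ref{sec:env}. Results are stated in \S\ref{sec:tail} and discussed in \S\ref{sec:disc}. All proofs are in the Appendix.

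\subsection{Joint tails on the copula scale}\label{sec:notation}

Let $W$ be a centered Gaussian process with unit variance and continuous paths on a compact metric space $\calS$, which may be finite. Put $X(s)=RW(s)$, and let $G$ be the distribution function of $X(s)$. Given continuous return periods $x(s)>2$, the joint tail is
\[
\bC=\pr\big[G\{X(s)\}>1-1/x(s)\text{ for all }s\in\calS\big].
\]
We call the triple $\{\calS,W,x(\cdot)\}$ a \emph{configuration}, and we exclude the trivial case $\bC=0$. Its \emph{rank} $d\le\infty$ is the dimension of the linear span of the variables $W(s)$, so $d$ is at most the number of sites. We write
\[
y(s)=G^{-1}\{1-1/x(s)\}>0,\qquad x=\min_s x(s),\qquad y=\min_s y(s).
\]
The configuration is \emph{diagonal} if $x(\cdot)$ is constant. The standard normal distribution and survival functions are $\Phi$ and $\bPhi$.

\section{Gaussian scale mixtures and their Pareto envelopes}\label{sec:env}

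\subsection{Pareto scales}

Let $T=\max\{0,\min_s W(s)/y(s)\}$. Then
\[
\bC=\pr(RT>1)=\E\,\bF(1/T),
\]
where functions of $T$ under an expectation are set to zero at $T=0$. Replacing $\bF(r)$ by $r^{-\kappa}$ gives $\E T^\kappa$. Up to normalization, this is the mass that the extremal-$t$ exponent measure with $\kappa$ degrees of freedom assigns to the joint exceedance region \citep{Op13}.

In the diagonal case $T=M/y$ with $M=\max\{0,\min_sW(s)\}$, and
\begin{equation}\label{eq:chi}
\E T^\kappa=y^{-\kappa}\mu(\kappa)\chi(\kappa),\qquad
\mu(\kappa)=\frac{2^{\kappa/2-1}}{\sqrt\pi}\,\Gamma\Big(\frac{\kappa+1}2\Big),\qquad \chi(\kappa)=\frac{\E M^\kappa}{\mu(\kappa)}.
\end{equation}
By the lemma of \citet{Br}, $\chi(\kappa)$ is the tail dependence coefficient $\lim x\bC$ for a scale that is regularly varying with index $\kappa$. For two sites,
\begin{equation}\label{eq:chi2}
\chi(\kappa)=2\,\pr\big[t_{\kappa+1}>\{(\kappa+1)(1-\rho)/(1+\rho)\}^{1/2}\big],
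\end{equation}
where $t_{\kappa+1}$ is a Student variable \citep[Theorem~3]{HOT}.

\subsection{The envelope}

The smallest multiple of $r^{-\kappa}$ that lies above $\bF$ has coefficient $a(\kappa)=\sup_{r>0}r^\kappa\bF(r)$. We define the \emph{Pareto envelope} of a configuration as
\[
Q=\inf_{\kappa>0}\,a(\kappa)\,\E T^\kappa .
\]
Under \eqref{eq:weib} we use $F_0$ in place of $\bF$, which gives
\begin{equation}\label{eq:Q0}
Q_0=\inf_{\kappa>\max(0,-\gamma)}a_0(\kappa)\,\E T^\kappa,\qquad
a_0(\kappa)=\alpha\Big(\frac{\kappa+\gamma}{e\delta\beta}\Big)^{(\kappa+\gamma)/\beta}.
\end{equation}
The function being minimized is log-convex. For given thresholds $y(s)$, its first factor involves only the scale and its second only the Gaussian process.

\section{Uniform tail behavior of Gaussian scale mixtures}\label{sec:tail}

\subsection{Joint tails in arbitrary dimension}

Our first result involves no limit.

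\begin{theorem}[Dimension-free bounds at finite levels]\label{th:finite}
Suppose that $R$ has a positive continuous density $f$ on $(0,\infty)$. Suppose also that $\kappa(r)=rf(r)/\bF(r)$ is nondecreasing and that $\kappa(r)r^{-\beta}$ is nonincreasing for some $\beta>0$. Then every configuration satisfies
\[
(1+\beta)^{-1/2}\,Q\le \bC\le Q .
\]
\end{theorem}

The assumption holds for Weibull scales with shape $\beta$, hence with $\beta=2$ for the Laplace fields of \citet{Op16}. It holds with $\beta=1$ for generalized Pareto scales with shape $\xi\ge0$, where $\kappa(r)=r/(1+\xi r)$. These belong to Model~1 of \citet{HOT} and cover both dependence classes.

For the asymptotic results we consider two settings.
\begin{enumerate}
\item[(A)] The scale has a fixed distribution satisfying \eqref{eq:weib}. Constants and error terms may depend on this distribution.
\item[(B)] The scale follows Model~2 of \citet{HOT},
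\begin{equation}\label{eq:model2}
\bF(r)=\exp\{-\nu(r^\beta-1)/\beta\},\qquad r\ge1,
\end{equation}
where $\beta\in(0,\beta_0]$ and $\nu\in(0,\nu_0]$ may vary with $x$. Here $(\alpha,\gamma,\delta)=(e^{\nu/\beta},0,\nu/\beta)$. Constants and error terms may depend on $\beta_0$ and $\nu_0$ but not on $\beta$ or $\nu$.
\end{enumerate}

\begin{theorem}[Uniform joint tail for Weibull-type scales]\label{th:main}
In settings {\rm(A)} and {\rm(B)} there are a constant $K$ and a function $\varepsilon(x)\to0$ such that, for all large $x$ and every configuration with smallest return period $x$,
\begin{equation}\label{eq:main1}
(1+\beta)^{-1/2}-\varepsilon(x)\le \bC/Q_0\le1+\varepsilon(x)
\end{equation}
and
\begin{equation}\label{eq:main2}
\big|\,\bC/Q_0-(1+\beta/2)^{-1/2}\big|\le K\,\frac{d}{\log x}+\varepsilon(x).
\end{equation}
In setting {\rm(B)} one may take $\varepsilon(x)=Kx^{-1/4}$.
\end{theorem}

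Nothing is assumed about the correlations, which may be singular or tend to one, and the return periods at different sites may grow at unrelated rates. The next result shows that the constants in \eqref{eq:main1} and the rank condition implied by \eqref{eq:main2} are optimal. Applied to a Weibull scale, it also shows that the constants in Theorem~\ref{th:finite} are optimal.

\begin{proposition}[Optimality]\label{prop:sharp}
In setting {\rm(A)}, consider the limits of $\bC/Q_0$ along sequences of configurations with $x\to\infty$.
\begin{enumerate}
\item[(i)] These limits have infimum $(1+\beta)^{-1/2}$ and maximum $1$.
\item[(ii)] There is $c>0$ such that, for arbitrarily small $\tau>0$, some sequence with $d/\log x\to\tau$ has limit at most $(1+\beta/2)^{-1/2}-c\tau$.
\end{enumerate}
\end{proposition}

\subsection{A single formula for both dependence classes}

When the rank is at most $(\log x)^{1/2}$, the minimization in \eqref{eq:Q0} can be done explicitly. Write $W(s)=\boldsymbol e(s)^T\bZ$, where $\bZ$ is standard Gaussian in $\mathbb R^d$, and put
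\[
\sigma=\max_{\|\boldsymbol u\|=1}\min_s\boldsymbol e(s)^T\boldsymbol u,\qquad \beta^\star=\frac{2\beta}{\beta+2},\qquad\eta=\sigma^{\beta^\star}.
\]
Thus $\sigma$ is the distance from the origin to the convex hull of the vectors $\boldsymbol e(s)$, and $\sigma^2$ is the smallest variance of a weighted average of the $W(s)$. For two sites, $\sigma^2=(1+\rho)/2$.

\begin{corollary}[Explicit joint tail]\label{cor:explicit}
Fix $\sigma_0>0$. In settings {\rm(A)} and {\rm(B)}, uniformly over diagonal configurations with $\sigma\ge\sigma_0$ and $d^2\le\log x$,
\begin{equation}\label{eq:explicit}
\bC=\eta^{-\gamma/\beta}L^{1-1/\eta}\,\sigma^{-\hat\kappa}\chi(\hat\kappa)\,x^{-1/\eta}\exp\{O(d^2/\log x)+o(1)\},\qquad x\to\infty,
\end{equation}
where
\[
\hat\kappa=\frac{\beta^\star}{\eta}\log(\alpha x),\qquad L=\frac{\alpha}{(\beta+2)^{1/2}}\Big\{\frac{2\log x}{\delta(\beta+2)}\Big\}^{\gamma/\beta}.
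\]
In setting {\rm(B)} the term $o(1)$ can be omitted.
\end{corollary}

For two sites with fixed $\rho\in(-1,1)$, \eqref{eq:chi2} gives $\sigma^{-\kappa}\chi(\kappa)\sim\sigma\{\pi(1-\sigma^2)\kappa/2\}^{-1/2}$ as $\kappa\to\infty$. Hence \eqref{eq:explicit} reduces to \eqref{eq:HOT} in setting~(A). If instead $\beta^\star(1-\rho)\log x\to2h^2$ with $h\ge0$, it gives the H\"usler--Reiss limit $x\bC\to2\bPhi(h)$.

For Model~2, the formula reads
\begin{equation}\label{eq:bridge}
x\bC=\Big\{\frac{x\,e^{\nu/\beta}}{(\beta+2)^{1/2}}\Big\}^{1-1/\eta}\sigma^{-\hat\kappa}\chi(\hat\kappa)\,e^{O(d^2/\log x)},\qquad
\hat\kappa=\frac{2(\nu+\beta\log x)}{(\beta+2)\eta}.
\end{equation}
Because the error is uniform, \eqref{eq:bridge} extends by continuity to the Pareto scale at $\beta=0$, where the main term is $\chi(\nu)$. It also locates the transition between the classes. For fixed sites and fixed $\nu$,
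\[
\beta\log x\to\tau\in[0,\infty)\qquad\text{implies}\qquad x\bC\to\chi(\nu+\tau).
\]
Near the boundary, the joint tail of Model~2 at return period $x$ is therefore that of an extremal-$t$ model with $\nu+\beta\log x$ degrees of freedom.

\subsection{Asymptotic independence of many sites}

We turn to the other conclusion of \citet[Theorem~2]{HOT}. For $D$ sites and $\rho\in[0,1)$, let
\[
\pi(x,D,\rho)=\inf\ \frac xD\,\pr\Big\{\max_{j\le D}G(X_j)>1-1/x\Big\},
\]
where the infimum is over all Gaussian correlation matrices with off-diagonal entries at most $\rho$. The quantity being minimized is at most one. It is close to one when an exceedance at one site is rarely accompanied by another. For $D=2$, the statement $\pi\to1$ is asymptotic independence.

\begin{theorem}[Critical number of sites]\label{th:many}
In setting {\rm(A)}, fix $\rho\in[0,1)$ and put $\omega=(1-\rho)\beta/(\beta+2)$. If $D=D(x)$ satisfies
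\[
(2\log D)^{1/2}-(2\omega\log x)^{1/2}\to\tau\in[-\infty,\infty],\qquad x\to\infty,
\]
then
\[
\pi(x,D,\rho)\to\bPhi\Big[\tau\Big\{\rho+\frac{1-\rho}{\beta+2}\Big\}^{-1/2}\Big].
\]
\end{theorem}

In particular, if $\log D/\log x\to\omega'$, then $\pi\to1$ for $\omega'<\omega$ and $\pi\to0$ for $\omega'>\omega$. Bonferroni's inequality and \eqref{eq:HOT} give the first conclusion only for $\omega'<1/\eta-1$, and $1/\eta-1$ is strictly smaller than $\omega$.

\section{Discussion}\label{sec:disc}

The coefficients $\chi(\kappa)$ were introduced to describe asymptotic dependence. Our results show that they also determine the asymptotically independent joint tails, slowly varying factor included, up to a constant that does not depend on the sites. Three dimension scales appear. The explicit formula is asymptotically exact for rank $o\{(\log x)^{1/2}\}$. The envelope with factor $(1+\beta/2)^{-1/2}$ is asymptotically exact for rank $o(\log x)$. Asymptotic independence lasts for a number of sites that is a power of $x$.

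Some limitations remain. We proved optimality for the last two scales, but not for the first. The optimality examples use many more sites than their rank, so a better condition in terms of the number of sites may exist. Setting~(B) leaves out the Gaussian limits $\beta\to\infty$ and $\nu\to\infty$. Finally, $\chi(\kappa)$ must in general be computed numerically when there are many sites.

\section*{Appendix: Proofs}

We write $K$ for constants that may change from line to line, subject to the conventions in (A) and (B). Let $\psi=\Gamma'/\Gamma$, $c_\beta=(1+\beta)^{-1/2}$ and $g(v)=e^v-1-v\ge0$. We use the convexity of $\psi'$ and the classical inequalities
\[
\psi(t)\le\log t,\qquad \frac1t\le\psi'(t)\le\frac1t+\frac1{2t^2}+\frac1{6t^3},\qquad \psi'(t)\le\frac1{t-1/2}\quad(t>1/2).
\]
Expectation and variance under the tilted measure $T^\kappa\,\dd\pr/\E T^\kappa$ are denoted by $\E_\kappa$ and $\var_\kappa$. They give the first two derivatives of $\log\E T^\kappa$ as $\E_\kappa\log T$ and $\var_\kappa\log T$. The first lemma collects the results that we quote.

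\begin{lemma}[Known inequalities]\label{lem:known}\
\begin{enumerate}
\item[(a)] \citep{Pr,Bo74} Let $Y$ be a Gaussian element of a separable Banach space, or a vector with log-concave density. If $h$ is continuous and concave, then $t\mapsto\pr\{h(Y)>t\}$ is log-concave.
\item[(b)] \citep{Bo75} If $Y$ is Gaussian and $h$ is continuous and $l$-Lipschitz along the Cameron--Martin space, then $\Phi^{-1}[\pr\{h(Y)\le t+u\}]\ge\Phi^{-1}[\pr\{h(Y)\le t\}]+u/l$ for $u\ge0$.
\item[(c)] \citep{Bo73,FLM} If $S$ is log-concave and integrable on $(0,\infty)$, then $\kappa\mapsto\Gamma(\kappa)^{-1}\int_0^\infty t^{\kappa-1}S(t)\,\dd t$ is log-concave on $(0,\infty)$.
\item[(d)] \citep{Sl} For a centered Gaussian vector with unit variances, $\pr(\max_jW_j\le t)$ does not decrease when the correlations increase.
\end{enumerate}
\end{lemma}

The variance bound in the next lemma is an instance of the log-concavity results of \citet{FLM}. We include its short derivation.

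\begin{lemma}[The Gaussian minimum]\label{lem:T}
Let $S(t)=\pr(T>t)$ for $t>0$, and let $\kappa>0$.
\begin{enumerate}
\item[(i)] $S$ is positive and log-concave, and $S(t)\exp(y^2t^2/2)$ is nonincreasing.
\item[(ii)] $\E_\kappa\log T\le\log\{(\kappa+2)^{1/2}/y\}$.
\item[(iii)] If $d<\infty$, write $T=T(\bZ)=\|\bZ\|\,T(\bU)$ with $\bU=\bZ/\|\bZ\|$. Under the tilted measure, $\|\bZ\|$ and $\bU$ are independent, $\|\bZ\|^2/2$ is gamma distributed with shape $(\kappa+d)/2$, and
\begin{equation}\label{eq:var}
\var_\kappa\log T(\bU)\le(d-1)/(\kappa+1)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The functional $w\mapsto\min_sw(s)/y(s)$ is continuous, concave and positively homogeneous. It is positive somewhere on the support of $W$, which is a linear space, so $S>0$. Log-concavity follows from Lemma~\ref{lem:known}(a). Since $W$ has unit variance, the functional is $1/y$-Lipschitz along the Cameron--Martin space. Write $S(t)=\bPhi\{\zeta(t)\}$. A single site gives $\zeta(t)\ge yt$, and Lemma~\ref{lem:known}(b) gives $\zeta(t+u)\ge\zeta(t)+yu$. As $\bPhi(\zeta+h)\le e^{-\zeta h-h^2/2}\bPhi(\zeta)$ for $h\ge0$, we get $S(t+u)\le S(t)\exp(-y^2tu-y^2u^2/2)$.

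(ii) Since $\E T^\kappa=\kappa\int t^{\kappa-1}S(t)\,\dd t$, the quantity $\E_\kappa\log T-1/\kappa$ is the mean of $\log t$ under the density proportional to $t^{\kappa-1}S(t)$. By the monotone ratio in (i), this mean does not decrease if $S(t)$ is replaced by $e^{-y^2t^2/2}$. The moments then become $(\sqrt2/y)^\kappa\Gamma(\kappa/2+1)$. Hence $\E_\kappa\log T\le\log(\sqrt2/y)+\psi(\kappa/2+1)/2$, and (ii) follows.

(iii) The tilt factorizes, which gives the independence and the gamma law. Let $\bZ'$ have density proportional to $e^{-\|\boldsymbol z\|}$ on $\mathbb R^d$. Then $\E T(\bZ')^\kappa=\Gamma(\kappa+d)\,\E T(\bU)^\kappa/\Gamma(d)$. By Lemma~\ref{lem:known}(a) and (c), $\E T(\bZ')^\kappa/\Gamma(\kappa+1)$ is log-concave in $\kappa$. Differentiating its logarithm twice gives
\[
\var_\kappa\log T(\bU)\le\psi'(\kappa+1)-\psi'(\kappa+d)=\sum_{i=1}^{d-1}(\kappa+i)^{-2}.\qedhere
\]
\end{proof}

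For $\kappa,s>0$ define
\begin{equation}\label{eq:H}
H_\kappa(s)=\exp\{-(\kappa/\beta)(s^{-\beta}-1)\}=s^\kappa\exp\{-(\kappa/\beta)\,g(-\beta\log s)\}.
\end{equation}

\begin{lemma}[The exponential case]\label{lem:exp}
Put $k=\kappa+1$, $m=(1+\beta)k$ and
\[
\lambda(\kappa)=(1+\beta)^{-1}\{\Gamma(m)/\Gamma(m-\beta)\}^{1/\beta}.
\]
Then $e^{\psi(1)}/(1+\beta)\le\lambda(\kappa)\le\kappa+1$. If $Y$ is exponential with rate $\lambda(\kappa)$, then $\E H_\kappa(Y)\ge c_\beta\,\E Y^\kappa$.
\end{lemma}

\begin{proof}
The number $\log\{(1+\beta)\lambda\}$ lies between $\psi(m-\beta)\ge\psi(1)$ and $\psi(m)\le\log m$, which gives the bounds on $\lambda$.

Let $P$ be the gamma law with shape $k$ and rate $\lambda$, and let $B(s)=(\kappa/\beta)(s^{-\beta}-1+\beta\log s)$. Then $\E H_\kappa(Y)/\E Y^\kappa=\int e^{-B}\dd P$. Let $P'$ be the gamma law with shape $m$ and rate $(1+\beta)\lambda$. By Jensen's inequality,
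\begin{equation}\label{eq:gibbs}
-\log\int e^{-B}\dd P\le\int\log\frac{\dd P'}{\dd P}\,\dd P'+\int B\,\dd P'.
\end{equation}
Write $p=\beta/(1+\beta)$. The first term on the right equals
\begin{align*}
&(m-k)\psi(m)-\log\frac{\Gamma(m)}{\Gamma(k)}+k\log\frac mk+k-m=\int_k^m(t-k)\Big\{\psi'(t)-\frac1t\Big\}\dd t\\
&\qquad\le\int_k^m(t-k)\Big(\frac1{2t^2}+\frac1{6t^3}\Big)\dd t=\frac12\log(1+\beta)-\frac p2+\frac{p^2}{12k}.
\end{align*}
The choice of $\lambda$ makes $\int s^{-\beta}\dd P'=1$. By Taylor's formula and the convexity of $\psi'$, the second term is therefore
\[
\frac\kappa\beta\Big\{\beta\psi(m)-\log\frac{\Gamma(m)}{\Gamma(m-\beta)}\Big\}
=\frac\kappa\beta\int_0^\beta(\beta-t)\psi'(m-t)\,\dd t
\le\frac{\kappa\beta}{6}\{2\psi'(m)+\psi'(m-\beta)\}.
\]
We have $m-1/2\ge(\kappa+1/2)(1+\beta)$ and $m-\beta-1/2\ge\kappa(1+\beta)$. The last expression is thus at most
\[
\frac p6\Big(\frac{2\kappa}{\kappa+1/2}+1\Big)\le\frac p2-\frac p{6k}.
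\]
Since $p<1$, the right side of \eqref{eq:gibbs} is at most $\frac12\log(1+\beta)$.
\end{proof}

\begin{lemma}[Reduction to the exponential case]\label{lem:cross}
Let $\kappa(\cdot)$ be positive and continuous on $[r_0,\infty)$, where $r_0>0$ and $y^2\ge2r_0^2\{\kappa(r_0)+1\}$. Then there is $r\ge r_0$ such that, with $\kappa=\kappa(r)$,
\[
\E H_\kappa(rT)\ge c_\beta\,\E(rT)^\kappa .
\]
\end{lemma}

\begin{proof}
Put $h_\kappa(s)=H_\kappa'(s)-c_\beta\kappa s^{\kappa-1}$. We need $\int_0^\infty h_\kappa(s)S(s/r)\,\dd s\ge0$. The ratio
\[
H_\kappa'(s)/(\kappa s^{\kappa-1})=s^{-\beta}\exp\{-(\kappa/\beta)g(-\beta\log s)\}
\]
is strictly log-concave in $\log s$, equals one at $s=1$, and tends to zero at $0$ and $\infty$. So $h_\kappa$ is positive exactly on an interval $(s_1,s_2)$ containing $1$, whose endpoints are continuous in $\kappa$. The ratio is at most $s^{-\beta}$, so $s_2\le c_\beta^{-1/\beta}\le e^{1/2}<2$.

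Take $\kappa=\kappa(r)$ and consider the continuous function
\[
\Lambda(r)=\frac{\log S(s_1/r)-\log S(s_2/r)}{s_2-s_1}.
\]
Lemma~\ref{lem:T}(i) gives
\[
\Lambda(r_0)\ge y^2(s_1+s_2)/(2r_0^2)\ge\kappa(r_0)+1\ge\lambda\{\kappa(r_0)\}.
\]
For $r\ge2$, log-concavity gives $\Lambda(r)\le r^{-1}\log\{S(1)/S(2)\}$. This tends to zero, while $\lambda$ is bounded away from zero. Hence $\Lambda(r)=\lambda\{\kappa(r)\}$ for some $r\ge r_0$.

For this $r$, some function $Ae^{-\lambda s}$ with $A>0$ agrees with $S(s/r)$ at $s_1$ and $s_2$. By log-concavity, $S(s/r)-Ae^{-\lambda s}$ is nonnegative on $(s_1,s_2)$ and nonpositive elsewhere, like $h_\kappa$. By Lemma~\ref{lem:exp},
\[
\int h_\kappa(s)S(s/r)\,\dd s\ge A\int h_\kappa(s)e^{-\lambda s}\dd s=A\{\E H_\kappa(Y)-c_\beta\E Y^\kappa\}\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
The upper bound follows from $\bF(1/T)\le a(\kappa)T^\kappa$. For the lower bound, apply Lemma~\ref{lem:cross} with $r_0$ small enough, and let $r$ and $\kappa=\kappa(r)$ be as in its conclusion. As $\kappa(r)r^{-\beta}$ is nonincreasing, for $z$ of either sign
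\[
\log\frac{\bF(r)}{\bF(re^z)}=\int_0^z\kappa(re^v)\,\dd v\le\frac\kappa\beta(e^{\beta z}-1).
\]
Thus $\bF(1/T)\ge\bF(r)H_\kappa(rT)$, and $\bC\ge c_\beta r^\kappa\bF(r)\,\E T^\kappa$. As $\kappa(\cdot)$ is nondecreasing, $r^\kappa\bF(r)=a(\kappa)$. Hence $\bC\ge c_\beta Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We link the variables $r$, $n$ and $\kappa$ through
\[
n=\delta r^\beta,\qquad\kappa=\beta n-\gamma,
\]
and write $\kappa(r)$ and $r(\kappa)$ accordingly. Then $a_0(\kappa)=r^\kappa F_0(r)$ and $(\log a_0)'(\kappa)=\log r$. Moreover,
\begin{equation}\label{eq:tangent}
F_0(re^z)=F_0(r)\exp\{-\kappa z-ng(\beta z)\}.
\end{equation}
Put $P_0=\E F_0(1/T)$. For every $r$ with $\kappa(r)>0$, \eqref{eq:tangent} gives
\begin{equation}\label{eq:tilt}
P_0=a_0(\kappa)\,\E T^\kappa\;\E_\kappa\exp\{-ng(\beta z)\},\qquad z=-\log(rT).
\end{equation}

\emph{Step 1: replacing $\bF$ by $F_0$.} In setting (A), fix $\epsilon>0$ and choose $r_1$ such that $\kappa(r_1)>0$ and $|\bF/F_0-1|\le\epsilon$ on $[r_1,\infty)$. In setting (B), take $r_1=1$ and $\epsilon=0$, so that $\kappa(r_1)=\nu$ and $F_0(r_1)=1$. By \eqref{eq:tangent} at $r_1$,
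\[
|\bC-P_0|\le\epsilon P_0+\{1+F_0(r_1)\}\,\E\{(r_1T)^{\kappa(r_1)};\,r_1T>1\}.
\]
For $t\ge1$, Lemma~\ref{lem:T}(i) gives $S(t/r_1)\le S\{1/(2r_1)\}\exp\{-3y^2t^2/(8r_1^2)\}$. Also $\bC\ge\bF(2r_1)S\{1/(2r_1)\}$. Hence, for $y\ge r_1$,
\[
|\bC-P_0|\le\epsilon P_0+Ke^{-y^2/(4r_1^2)}\,\bC,
\]
where $K$ may depend on $r_1$ but not on the configuration. In (A) this shows that $\bC/P_0\to1$ uniformly. In (B), $R\ge1$ implies $\bPhi(y)\le1/x$, so $y^2\ge\log x$ for large $x$ and $\bC/P_0=1+O(x^{-1/4})$. It remains to estimate $P_0/Q_0$.

\emph{Step 2: proof of \eqref{eq:main1}.} Since $g\ge0$, \eqref{eq:tilt} gives $P_0\le Q_0$. Fix $r_0$ with $\kappa(r_0)>0$, taking $r_0=1$ in (B). For large $y$, Lemma~\ref{lem:cross} and \eqref{eq:H} give $r\ge r_0$ with
\[
\E_\kappa\exp\{-(\kappa/\beta)g(\beta z)\}\ge c_\beta .
\]
We have $n\le q\kappa/\beta$ with $q=1+\max(\gamma,0)/\kappa(r_0)$. By \eqref{eq:tilt} and Jensen's inequality, $P_0\ge c_\beta^{\,q}Q_0$. In (B), $q=1$. In (A), $q\to1$ as $r_0\to\infty$. This proves \eqref{eq:main1}.

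\emph{Step 3: the minimizer.} The logarithm of the function minimized in \eqref{eq:Q0} has derivative $\log r(\kappa)+\E_\kappa\log T$. This derivative increases to infinity. By Lemma~\ref{lem:T}(ii), it is negative near the left end of the range when $y$ is large. From now on, $\kappa$ is its unique zero. Then
\begin{equation}\label{eq:ratio}
\frac{P_0}{Q_0}=\E_\kappa J(w),\qquad J(w)=\exp\{-ng(w/\sqrt n)\},\qquad w=\beta\sqrt n\,z,\qquad\E_\kappa w=0 .
\end{equation}
Lemma~\ref{lem:T}(ii) gives $y/r\le(\kappa+2)^{1/2}$. In (A), this forces $r\to\infty$ as $y\to\infty$, so that $-\log\bF(r)\le2n$ for large $x$. In (B), $-\log\bF(r)\le n$ always holds. From $1/x\ge\bF(r)\bPhi(y/r)$ we get $\log x\le K(n+1)$. For large $x$, therefore,
\begin{equation}\label{eq:n}
1/n\le K/\log x,\qquad\kappa=\beta n\{1+O(1/n)\}.
\end{equation}

\emph{Step 4: proof of \eqref{eq:main2}.} We may assume $d<\infty$. Uniformly in $w\in\mathbb R$ and $n\ge1$,
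\begin{equation}\label{eq:J}
|J''(w)|\le K,\qquad J(w)=e^{-w^2/2}\{1-w^3/(6\sqrt n)\}+O(1/n).
\end{equation}
For the first bound, put $v=w/\sqrt n$. Then $J''(w)=\{n(e^v-1)^2-e^v\}e^{-ng(v)}$, and we use $(e^v-1)^2\le K\{g(v)+g(v)^2\}$ and $e^v\le K\{1+g(v)\}$. The expansion is Taylor's formula for $|w|\le n^{1/6}$. Outside this range, $J$ is $O(1/n)$ because it is unimodal, and so is the approximating function.

Using Lemma~\ref{lem:T}(iii), split $w=w_1+w_2$ into the independent centered parts that come from $\log\|\bZ\|$ and $\log T(\bU)$. By \eqref{eq:var} and \eqref{eq:n}, $\E_\kappa w_2^2\le\beta^2nd/\kappa^2\le Kd/n$. Taylor's formula and \eqref{eq:J} give
\begin{equation}\label{eq:drop}
\E_\kappa J(w)=\E_\kappa J(w_1)+O(d/n).
\end{equation}
Let $k=(\kappa+d)/2\ge1/2$. For $j\ge2$, the $j$th cumulant $c_j$ of $w_1$ satisfies $|c_j|=(\beta\sqrt n/2)^j|\psi^{(j-1)}(k)|$. We have $\psi'(k)=1/k+O(k^{-2})$ and $\psi^{(j-1)}(k)=O(k^{1-j})$ for $j=3,4$. With \eqref{eq:n} and $k\ge\kappa/2$, this yields
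\[
c_2=\beta/2+O(d/n),\qquad c_3=O(n^{-1/2}),\qquad c_4=O(1/n).
\]
The logarithm of a gamma variable is infinitely divisible, with no Gaussian part and a one-sided L\'evy measure. So the characteristic function of $w_1$ has the form $\phi(t)=\exp\int(e^{itu}-1-itu)\,\Pi(\dd u)$, where $\int|u|^j\,\Pi(\dd u)=|c_j|$ for $j\ge2$. The real part of the exponent is nonpositive and within $c_4t^4/24$ of $-c_2t^2/2$. Its imaginary part has modulus at most $|c_3t^3|/6$. Consequently,
\[
|{\rm Re}\,\phi(t)-e^{-c_2t^2/2}|\le K(t^4+t^6)/n,\qquad|{\rm Im}\,\phi(t)|\le K|t|^3/\sqrt n .
\]
Fourier inversion of the even function $e^{-w^2/2}$ and of the odd function $w^3e^{-w^2/2}$ now gives
\[
\E_\kappa e^{-w_1^2/2}=(1+c_2)^{-1/2}+O(1/n),\qquad\E_\kappa w_1^3e^{-w_1^2/2}=O(n^{-1/2}).
\]
By \eqref{eq:ratio}, \eqref{eq:J} and \eqref{eq:drop}, $P_0/Q_0=(1+\beta/2)^{-1/2}+O(d/n)$. Step~1 and \eqref{eq:n} complete the proof.
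\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Constants may now also depend on $\sigma_0$. Let $\Theta(\kappa)=\sigma^{-\kappa}\chi(\kappa)$. Writing $M=\|\bZ\|M(\bU)$, we have
\[
(\log\Theta)'(\kappa)=\frac12\Big\{\psi\Big(\frac{\kappa+d}2\Big)-\psi\Big(\frac{\kappa+1}2\Big)\Big\}+\E_\kappa\log\{M(\bU)/\sigma\}.
\]
The first term is $O(d/\kappa)$. The second tends to zero as $\kappa\to\infty$, because $\sigma$ is the maximum of $M$ on the sphere, and its derivative is bounded by \eqref{eq:var}. Integrating from infinity gives
\begin{equation}\label{eq:Theta}
|(\log\Theta)'(\kappa)|\le Kd/\kappa,\qquad\kappa>0.
\end{equation}
Define $b$ and $b_0$ by
\[
\mu(\kappa)=2^{-1/2}(\kappa/e)^{\kappa/2}e^{b(\kappa)},\qquad a_0(\kappa)=\alpha\{\kappa/(e\delta\beta)\}^{\kappa/\beta}e^{b_0(\kappa)}.
\]
By Stirling's formula, $b$ is bounded and $|b(\kappa)|+\kappa|b'(\kappa)|\le K/\kappa$ on $(0,\infty)$. In (B), $b_0=0$. In (A), $b_0(\kappa)=(\gamma/\beta)\log\{\kappa/(\delta\beta)\}+O(1/\kappa)$ and $b_0'(\kappa)=O(1/\kappa)$ as $\kappa\to\infty$.

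Put $\ell=b+b_0+\log\Theta$ and $\kappa_\sigma=\{(\delta\beta)^{1/\beta}y/\sigma\}^{\beta^\star}$, so that $\kappa_\sigma=\kappa_1/\eta$. By \eqref{eq:chi},
\[
\Psi(\kappa):=\log\{a_0(\kappa)\E T^\kappa\}=\log\frac{\alpha}{\sqrt2}+\frac{\kappa}{\beta^\star}\Big(\log\frac\kappa{\kappa_\sigma}-1\Big)+\ell(\kappa).
\]
By \eqref{eq:Theta} and \eqref{eq:n}, the minimizer $\kappa$ of $\Psi$ satisfies
\[
\log(\kappa/\kappa_\sigma)=-\beta^\star\ell'(\kappa)=O(\beta d/\kappa)=O(d/\log x).
\]
Since $\Psi$ is convex,
\[
0\le\Psi(\kappa_\sigma)-\Psi(\kappa)\le\ell'(\kappa_\sigma)(\kappa_\sigma-\kappa)=O(d^2/\log x).
\]
Thus \eqref{eq:main2} gives
\begin{equation}\label{eq:pre}
\bC=\alpha(\beta+2)^{-1/2}\exp\{-\kappa_\sigma/\beta^\star+\ell(\kappa_\sigma)+O(d^2/\log x)+o(1)\}.
\end{equation}
Here and below, the terms $o(1)$ are $O(d/\log x)$ in (B). For a single site, $\sigma=d=1$ and $\Theta=1$, so \eqref{eq:pre} becomes
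\begin{equation}\label{eq:margin}
1/x=\alpha(\beta+2)^{-1/2}\exp\{-\kappa_1/\beta^\star+b(\kappa_1)+b_0(\kappa_1)+o(1)\}.
\end{equation}
In particular,
\begin{equation}\label{eq:k1}
\kappa_1/\beta^\star=\log(\alpha x)+O(\log\log x).
\end{equation}
In (B) the error in \eqref{eq:k1} is $O(1)$, and $\alpha\ge1$.

Divide \eqref{eq:pre} by the power $1/\eta$ of \eqref{eq:margin}. The terms in $\kappa_\sigma/\beta^\star$ cancel. Since $1/\eta-1\le K\beta^\star$, we have
\[
b(\kappa_1/\eta)-b(\kappa_1)/\eta=O(\beta^\star/\kappa_1)=O(1/\log x).
\]
The terms in $b_0$ and the constant factors combine to $\eta^{-\gamma/\beta}L^{1-1/\eta}e^{o(1)}$. Finally, \eqref{eq:Theta}, \eqref{eq:k1} and $d^2\le\log x$ give $\Theta(\kappa_\sigma)=\Theta(\hat\kappa)e^{o(1)}$. This proves \eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We index configurations by $\kappa\to\infty$. In each example $T=M'/y'$, where the variable $M'\ge0$ is specified first. We then set $y'=r(\kappa)\exp(\E_\kappa\log M')$, which makes $\kappa$ the minimizer in \eqref{eq:Q0}. Suppose that $x\to\infty$ and that, under the tilted measure, $\sqrt\kappa(\log M'-\E_\kappa\log M')$ converges in law to $\mathcal N(0,v)$ with $v\ge0$. Then Step~1, \eqref{eq:ratio} and \eqref{eq:J} give
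\[
\bC/Q_0\to(1+\beta v)^{-1/2}.
\]
Below, $Z$ and $\boldsymbol\xi$ are independent and standard Gaussian.

\emph{A circular cone.} Fix $\theta>0$ and let $d\sim\theta\kappa$. Let $\calS$ be the unit sphere in $\mathbb R^{d-1}$, let $W(s)=(Z+s^T\boldsymbol\xi)/\sqrt2$, and use the common threshold $y'$. If $\varphi$ is the angle between $\bZ=(Z,\boldsymbol\xi)$ and the first axis, then $M'=\|\bZ\|\sin(\pi/4-\varphi)$ for $\varphi<\pi/4$, and $M'=0$ otherwise. The tilted density of $\varphi$ is proportional to $\sin^\kappa(\pi/4-\varphi)\sin^{d-2}\varphi$, which is strictly log-concave on $(0,\pi/4)$.

Let $\varphi_0$ solve $\cot(\pi/4-\varphi_0)=\theta\cot\varphi_0$, and put $q=\cot\varphi_0\cot(\pi/4-\varphi_0)>1$. The second derivative of $\log\sin(\pi/4-\varphi)+\theta\log\sin\varphi$ at $\varphi_0$ is $-(1+\theta)(1+q)$, and $\cot^2(\pi/4-\varphi_0)=\theta q$. Laplace's method for $\varphi$ and Lemma~\ref{lem:T}(iii) for $\|\bZ\|$ give a normal limit with
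\[
v=\frac1{2(1+\theta)}+\frac{\theta q}{(1+\theta)(1+q)}=\frac12+\frac{\theta}{1+\theta}\cdot\frac{q-1}{2(q+1)} .
\]
Also $y'\sim r(\kappa)\{\kappa(1+\theta)\}^{1/2}\sin(\pi/4-\varphi_0)$. By \eqref{eq:k1}, $\log x\sim A_\theta\kappa$, where $A_\theta>0$ has a finite positive limit as $\theta\to0$.

Now $q\to\infty$ both as $\theta\to0$ and as $\theta\to\infty$. In the first case $v-1/2\sim\theta/2$, while $d/\log x\to\theta/A_\theta$. This proves (ii). In the second case $v\to1$, which together with \eqref{eq:main1} gives the infimum in (i).

\emph{A corner.} Put $u=(\kappa/3)^{1/2}$, let $\boldsymbol\xi$ have dimension $j$, and write $l=(1+u^2/j)^{1/2}$. On the unit sphere of $\mathbb R^j$, take $W(s)=(Z+u\,s^T\boldsymbol\xi/\sqrt j)/l$ with threshold $y'/l$. Add one site with $W=Z$ and threshold $2y'$. Then $M'$ is the positive part of $\min(Z/2,\,Z-u\|\boldsymbol\xi\|/\sqrt j)$. For fixed $\kappa$ and $j\to\infty$, it converges in every $L^p$, $p<\infty$, to the positive part of $\min(Z/2,Z-u)$. By letting $j$ grow fast enough with $\kappa$, we may compute with this limit.

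The tilted density of $Z$ is then log-concave, with left and right logarithmic derivatives $u$ and $-u/2$ at $2u$. It follows that $\E_\kappa|\log(M'/u)|=O(u^{-2})$. Hence $y'\to\infty$ and $v=0$, so $\bC/Q_0\to1$. With \eqref{eq:main1}, this completes (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
By Lemma~\ref{lem:known}(d), applied given $R$, the infimum is attained when $W_j=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_j$, with $Z,Z_1,\ldots,Z_D$ independent and standard normal. Let $N$ be the number of sites with $X_j>y$. By exchangeability,
\[
\pi(x,D,\rho)=\E(1/N\mid X_1>y).
\]
We work conditionally on $X_1>y$.

The density of $W_1$ is proportional to $\bF(y/w)e^{-w^2/2}$ for $w>0$. The function $\delta(y/w)^\beta+w^2/2$ is minimal at $w_0=\kappa_1^{1/2}$, and $w_0=(\beta^\star\log x)^{1/2}+o(1)$ by \eqref{eq:k1}. Its second derivative is at least one everywhere, and tends to $\beta+2$ at bounded distance from $w_0$. For a large constant $A$, the range outside $[w_0/A,Aw_0]$ has conditional probability at most $x\{\bF(Ay/w_0)+\bPhi(Aw_0)\}$, which tends to zero. Inside this range, \eqref{eq:weib} holds uniformly. By dominated convergence, $W_1-w_0$ converges in law to $\mathcal N\{0,1/(\beta+2)\}$.

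For $\epsilon>0$ and $w=w_0+O(1)$, \eqref{eq:weib} gives $\bF\{y/(w-\epsilon)\}/\bF(y/w)\to0$. Hence $y/R=W_1+o_p(1)$.

Write $Z=\sqrt\rho\,W_1+\sqrt{1-\rho}\,\xi$, where $\xi$ is standard normal and independent of $(R,W_1)$. Given $(R,W_1,\xi)$, the variable $N-1$ is binomial with $D-1$ trials and success probability $\bPhi(V)$, where
\[
V=\frac{y/R-\sqrt\rho\,Z}{\sqrt{1-\rho}}=\sqrt{1-\rho}\,W_1-\sqrt\rho\,\xi+o_p(1).
\]
So $V-(2\omega\log x)^{1/2}$ converges in law to a centered normal variable $V_0$ with variance $\rho+(1-\rho)/(\beta+2)$. In particular, $V\to\infty$ in probability. The binomial mean $(D-1)\bPhi(V)$ then tends to zero on the event $V\ge(2\log D)^{1/2}+\epsilon$, and to infinity on the event $V\le(2\log D)^{1/2}-\epsilon$. Thus $1/N$ tends in probability to one on the first event and to zero on the second. Letting $\epsilon\downarrow0$ gives $\pi(x,D,\rho)\to\pr(V_0>\tau)$.
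\end{proof}

\end{document}
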